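# From Orthogonal Frames to Steiner Systems: The Optimal Margin of Positive Features Below Full Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In the layer-peeled model with non-negative features, the optimal features of $N$ classes are orthogonal whenever there are $M\ge N$ neurons. We determine how far this width condition can be relaxed in the maximum-margin limit. Signed features lose almost no margin down to $M=N/2$. For non-negative features we prove a lower bound on the loss of margin, and we match its leading constant on the range $2N/3\le M$, $N-M\to\infty$. Near full width the loss is $\frac12\varphi^{5/2}\sqrt{N-M}/N$, where $\varphi$ is the golden ratio, and every optimizer contains an approximate Steiner system. For unit-norm features and classifiers, we find the optimal margin for all $2N/3\le M<N$, together with a discontinuous transition. Almost all classes keep an orthogonal frame until $(2^{4/3}/3)N^{1/6}$ neurons are missing. Beyond that point, almost all classes become blocks of one approximate Steiner system.

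## 1 Introduction

*Neural collapse* (NC) is the tendency of trained classifiers to map each class to one point and to arrange these points symmetrically (Papyan et al., 2020). It is commonly analyzed in the layer-peeled model, where the last-layer features are free variables. Since such features usually come from a ReLU, Nguyen et al. (2023) constrained them to be non-negative.

To state their result, take $N$ balanced classes, features in $\mathbb R_+^M$, and a linear classifier with rows $w_n$. We call the $M$ coordinates *neurons*. By their Theorem 3.2, if $M\ge N$ and the regularization is not too strong, every global minimizer has three properties.

1. All samples of class $n$ have the same feature $h_n$.
2. The vectors $h_n$ are orthogonal and have equal norms.
3. The vectors $w_n$ are proportional to the centered features.

For $M=N$, each class thus has exactly one neuron. For $M<N$, exact orthogonality is impossible, but the conclusion could still hold approximately.

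In this paper we measure the extent to which it does, in the limit of vanishing weight decay. Section 3 treats the regularized model of Nguyen et al. There, the loss of margin grows like the square root of the number of missing neurons, and near full width each missing neuron moves about $\varphi^3\approx4.24$ classes into a Steiner system. Section 4 treats unit-norm vectors, for which the orthogonal frame disappears all at once. Both results rest on a sharp packing inequality for the non-negative orthant (Proposition B.4).

## 2 Related Work

The layer-peeled or unconstrained features model was developed by Mixon et al. (2020), Fang et al. (2021) and Zhu et al. (2021), among others. The analysis of non-negative features by Nguyen et al. (2023) was extended to imbalanced classes by Dang et al. (2024), and Hong & Ling (2024) gave a proof by convex relaxation. These works describe orthogonal features and therefore need enough neurons.

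With more classes than neurons, the available theory concerns signed features. Lu & Steinerberger (2022) study fixed dimension and many classes. Jiang et al. (2024) introduce the unit-norm maximum-margin problem and its *softmax codes*. Closest to our work, Alcala et al. (2026) characterize these codes for $M+2\le N\le2M$, where the optimal margin is exactly $1$. Section 4 studies their problem with non-negative features. We know of no earlier determination of the optimal margin or geometry under this constraint in our range of widths. In deep ReLU models, Súkeník et al. (2024) used a graph incidence matrix to show that collapse can be suboptimal. There, the low rank is caused by depth.

Several of our tools are classical. The passage from weak regularization to maximum margin follows Rosset et al. (2003) and Wei et al. (2019). Our polynomial constructions use the codes of Kautz & Singleton (1964); see also DeVore (2007). The lower bound combines a dimension count in the spirit of Welch (1974) with a pair count in the spirit of Johnson (1962). The class-by-class form of the dimension count is the capacity inequality of Scherlis et al. (2022). These bounds do not directly control the margin, because a signed classifier can cancel overlaps between features. Our main task is to find the exact cost of this cancellation.

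## 3 Layer-peeled model with fewer neurons than classes

Norms are Euclidean or Frobenius unless indicated otherwise. With $K$ samples per class and the cross-entropy loss $\ell$, the model of Nguyen et al. (2023) is

$$
\min_{W,\;H\ge0}\ \frac1{NK}\sum_{n=1}^N\sum_{k=1}^K\ell\big(Wh_n^{(k)},n\big)+\lambda_W\|W\|^2+\frac{\lambda_H}{K}\|H\|^2. \tag{$\mathcal P_0$}
$$

Its maximum-margin version has one feature per class:

$$
\Gamma(N,M):=\min\Big\{\tfrac12\big(\|W\|^2+\|H\|^2\big):\ h_n\in\mathbb R^M_+,\ \langle w_n-w_m,h_n\rangle\ge1\ \text{ for } m\ne n\Big\}. \tag{$\mathcal M$}
$$

Equivalently, $N/\Gamma$ is the best margin when the $w_n$ and the $h_n$ each have mean squared norm one. The two problems are linked in the standard way.

**Proposition 3.1.** *Fix $K$ and $N,M\ge2$, and let $\lambda:=2\sqrt{\lambda_W\lambda_H}\to0$. The minimum of $(\mathcal P_0)$ is $(1+o(1))\,\Gamma(N,M)\,\lambda\log(1/\lambda)$. Its minimizers have one feature per class. After rescaling $W$ and $H$, they are bounded and all their accumulation points solve $(\mathcal M)$.*

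We study the *excess* $E(N,M):=\Gamma(N,M)-N$. For $M\ge N$, the NC configuration gives $\Gamma=\sqrt{N(N-1)}$, so $-1<E<0$. Without positivity, the choice $w_n=h_n\in\{\pm e_j\}$ keeps the excess non-positive down to $M=N/2$.

Let $d:=N-M$ and $\varphi:=(1+\sqrt5)/2$, and define

$$
E_0(N,M):=\begin{cases}
\frac12\varphi^{5/2}\sqrt d, & (3-\sqrt5)N\le M<N,\\[2pt]
\big(\frac NM-\frac12\big)\sqrt N, & \frac23N\le M\le(3-\sqrt5)N,\\[2pt]
\sqrt{2Nd/M}, & M\le\frac23N.
\end{cases}
$$

Here $\frac12\varphi^{5/2}\approx1.665$ and $3-\sqrt5\approx0.764$.

**Theorem 3.2.** *Along every sequence with $M\to\infty$ and $d\to\infty$,*
$$E(N,M)\ge(1-o(1))\,E_0(N,M).$$
*Moreover:*

1. *If $M\ge2N/3$, then $E=(1+o(1))E_0$.*
2. *If $M\ge N^{2/3}$, then $E\le(1.29+o(1))E_0$.*
3. *If $N$ is bounded by a fixed power of $M$, then $E=O(E_0)$.*

To describe the optimizers, recall that a Steiner system $S(2,k,Q)$ is a family of $k$-subsets of a $Q$-set that covers every pair exactly once.

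**Definition 3.3 (Limiting configurations).** Consider a sequence of families $(h_n)_{n\in A}$. All error terms are uniform in $n$.

1. The families are *one-hot* if $\|h_n-e_{j(n)}\|\to0$ for distinct neurons $j(n)$.
2. They are *Steiner on a set $J$ of neurons* if $k:=|J|/\sqrt{|A|}\to\infty$ and there are sets $S_n\subset J$ of size $(1+o(1))k$ such that $\|h_n-k^{-1/2}\mathbf 1_{S_n}\|\to0$, and all but $o(|J|^2)$ pairs in $J$ lie in exactly one $S_n$.

**Theorem 3.4.** *Let $M\ge2N/3$ and $d\to\infty$. Let $(W,H)$ be feasible for $(\mathcal M)$ with value at most $N+(1+o(1))E_0$. Put $Q_0:=\min\{M,2\varphi d\}$. After deleting $o(d)$ classes, the rest split into two groups. One has $Q_0+d+o(d)$ classes and is Steiner on a set $J$ of $Q_0+o(d)$ neurons. The other is one-hot on neurons outside $J$.*

The constants have the following informal explanation. Suppose that $P$ classes share $Q=P/c$ neurons, using $k$-sets that meet in at most one point. Each class pays about $1/k$ for its overlaps and recovers about $k/(2Q)$ by centering its classifier. Counting pairs gives $Pk^2\le(1+o(1))Q^2$, with equality for Steiner systems. The total excess is then $(c-\frac12)\sqrt P$. Subject to $P-Q=d$, this is smallest at $c=\varphi^2/2$. The theorems show that nothing is gained at leading order from real-valued features, unequal norms or other classifiers.

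## 4 The unit-norm model

We now add positivity to the problem of Jiang et al. (2024) and Alcala et al. (2026):

$$
\gamma(N,M):=\max\Big\{\min_{m\ne n}\langle w_n-w_m,h_n\rangle:\ h_n\in\mathbb R_+^M,\ \|w_n\|=\|h_n\|=1\Big\}.
$$

For $M\ge N$, the NC configuration is optimal and $\gamma=\sqrt{N/(N-1)}$. For $M<N$, a small group of classes can no longer compensate for the missing neurons by increasing its norms. Set

$$
\kappa:=\frac3{2^{7/3}},\qquad \varepsilon_1:=\frac{\kappa d}{N^{2/3}},\qquad \varepsilon_2:=\frac{N/M-1/2}{\sqrt N},\qquad d_c:=\frac{2^{4/3}}3N^{1/6}.
$$

**Theorem 4.1.** *Let $N\to\infty$ and $2N/3\le M<N$. Then*
$$1-\gamma(N,M)=(1+o(1))\min\{\varepsilon_1,\varepsilon_2\}.$$
*For every fixed $\delta>0$, every sequence of optimizers satisfies the following after deleting $o(N)$ classes.*

1. *If $d\le(1-\delta)d_c$, the features are one-hot.*
2. *If $d\ge(1+\delta)d_c$, the features are Steiner on a set of $M-o(M)$ neurons.*

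In this model, the orthogonal frame therefore survives the removal of about $0.84N^{1/6}$ neurons, and no more. Just beyond the threshold, a typical class uses about $\sqrt N$ neurons, and the features approximate a design with the parameters of a projective plane.

## 5 Conclusion

We determined the optimal margin of non-negative features for $M\ge2N/3$, along with the shape of the optimizers. Positivity has a cost that is absent for signed features, and the cheapest way to share neurons is an approximate Steiner system.

Our results have limitations. They are asymptotic in the number of classes, with the weight decay sent to zero first. They concern global optima without biases or label smoothing. For $M<2N/3$ we do not determine the leading constant, although Remark A.2 gives an infinite family on which our bounds differ by less than $2.1\%$.

## A The maximum-margin limit and the constructions

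For each asymptotic claim in the appendices, it suffices to show that every subsequence has a further subsequence on which the claim holds. We therefore pass to subsequences freely.

### A.1 Proof of Proposition 3.1

For fixed $W$, the features of one class all minimize the same strictly convex function on $\mathbb R_+^M$, so they coincide. After a rescaling $(W,H)\mapsto(sW,H/s)$, the objective becomes
$$\frac1N\sum_n\ell(Wh_n,n)+\frac\lambda2\big(\|W\|^2+\|H\|^2\big).$$
Problem $(\mathcal M)$ is feasible: take $w_n=h_n$ to be distinct non-negative vectors of the same large norm.

Let $t=\log(1/\lambda)$. Multiplying a solution of $(\mathcal M)$ by $\sqrt t$ gives an objective value of at most $N\lambda+\lambda t\Gamma$. At a minimizer, each loss is therefore $O(\lambda t)$, so every margin is at least $t-O(\log t)$. Hence
$$\Gamma\cdot(t-O(\log t))\le\tfrac12\big(\|W\|^2+\|H\|^2\big)\le\Gamma t+N.$$
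This gives the optimal value. Dividing $W$ and $H$ by $\sqrt t$ gives the remaining claims. ∎

### A.2 Configurations from codes

**Lemma A.1.** *Suppose there are $P\le N$ words of length $k$ over $q\ge2$ symbols, any two of which agree in at most $y$ places, where $y<k\le yq$. Put $\rho:=k\sqrt{1-1/q}/(k-y)$. If $kq+N-P\le M$, then $E(N,M)\le P(\rho-1)$. If also $P=N$, then $\gamma(N,M)\ge1/\rho$.*

*Proof.* Index $kq$ neurons by $[k]\times[q]$, and let $S_n$ be the graph of the $n$-th word. On these neurons set
$$h_n=a\mathbf 1_{S_n},\qquad w_n=b\big(\mathbf 1_{S_n}-\tfrac1q\mathbf 1\big),\qquad ab=\frac1{k-y},$$
with $a,b>0$ chosen so that $\|w_n\|=\|h_n\|$. Both squared norms equal $\rho$, and
$$\langle w_m,h_n\rangle=\frac{|S_m\cap S_n|-k/q}{k-y}.$$
The margins among these classes are at least $1$. Also $\langle w_n,h_n\rangle\ge1$, because $k\le yq$. Give each remaining class an unused neuron $j$ and set $w_n=h_n=e_j$. All constraints then hold. If $P=N$, divide all vectors by $\sqrt\rho$ to obtain the bound on $\gamma$. ∎

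For fixed $y$ and $k,q\to\infty$, we have $\rho-1=(1+o(1))\big(\frac yk-\frac1{2q}\big)$. For a prime $q\ge k$, evaluating the polynomials of degree at most $y$ at $k$ points of $\mathbb F_q$ gives $q^{y+1}$ suitable words. We use two choices, recalling that the least prime above $x$ is $(1+o(1))x$.

*Lines.* Let $Q\le M$ and $P=Q+d$, with $Q\to\infty$ and $P/Q$ bounded. Take $y=1$, the least prime $q\ge\sqrt P$, and $k=\lfloor Q/q\rfloor$. Then
$$E\le(1+o(1))\big(P/Q-\tfrac12\big)\sqrt P. \tag{1}$$
The choice $Q=\min\{M,\lfloor2\varphi d\rfloor\}$ gives the upper bound in Theorem 3.2(1), since $2\varphi+1=\varphi^3$. The choice $Q=M$ gives $1-\gamma\le(1+o(1))\varepsilon_2$ in Theorem 4.1.

*Higher degree.* If $N\le M^{(y+1)/2}$, take $P=N$, the least prime $q\ge\sqrt M$, and $k=\lfloor M/q\rfloor$. Then
$$E\le(1+o(1))\big(y-\tfrac12\big)N/\sqrt M. \tag{2}$$
Together with (1), this proves Theorem 3.2(3).

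For part (2), write $c=N/M$. If $1.5\le c\le3.2$, then (1) with $Q=M$ exceeds $E_0$ by the factor $(c-\frac12)/\sqrt{2(c-1)}$. If $c\ge3.2$, then (2) with $y=2$ exceeds $E_0$ by the factor $\frac32\sqrt{c/(2(c-1))}$. Both factors are below $1.29$.

**Remark A.2.** Let $q\ge8$ be a power of two. Denniston (1969) constructed $3q+4$ points in the projective plane over $\mathbb F_q$ such that every line contains $0$ or $4$ of them. Evaluating linear forms at representatives of these points gives $q^3$ words with $y=4$. For $N=q^3$ and $M=q(3q+4)$, Lemma A.1 yields $E/E_0\le5\sqrt6/12+o(1)$, and $5\sqrt6/12<1.021$.

### A.3 A perturbed orthogonal frame

We show that $1-\gamma\le(1+o(1))\varepsilon_1$ when $\varepsilon_1\le\varepsilon_2$. In this case $d=O(N^{1/6})$.

Reserve $\lceil N^{5/6}\rceil$ neurons, and let $g$ be their normalized indicator vector. Among the other neurons choose $d$ disjoint sets of equal size $s=(1+o(1))N/d$, with normalized indicators $p_1,\dots,p_d$. Put $p=d^{-1/2}\sum_ip_i$. Fix $\delta>0$ and set
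$$\varepsilon=(1+\delta)\varepsilon_1,\qquad\beta=\sqrt{4\varepsilon/3},\qquad\tau=\sqrt{2\varepsilon/3},\qquad\nu=\frac1{\beta\sqrt s}.$$
We use the normalizations of the vectors
$$h_j=e_j+\beta g,\quad w_j=e_j-\tau p\quad(j\in[M]),\qquad h_i'=p_i,\quad w_i'=p_i-\nu g-\tau p\quad(i\in[d]).$$

All entries of $g$ and $p$ are $o(\sqrt\varepsilon)$. Hence the correct normalized logit of $h_j$ is $1-\frac12(\beta^2+\tau^2)+o(\varepsilon)=1-\varepsilon+o(\varepsilon)$. Its logits against the other $w_{j'}$ are $o(\varepsilon)$, and $\langle w_i',h_j\rangle\le s^{-1/2}-\nu\beta=0$. These classes have margin at least $1-\varepsilon-o(\varepsilon)$.

For the other classes put $\theta=\tau/\sqrt d\asymp N^{-1/3}$. Both $\tau^2$ and $s^{-1/2}$ are $o(\theta)$. Since $2\tau\beta^2=(\varepsilon/\kappa)^{3/2}$, we have $\nu^2/2=((1+\delta)^{-3/2}+o(1))\theta$. The correct normalized logit of $h_i'$ is $1-\nu^2/2-o(\theta)$, and each wrong one is at most $-\theta+o(\theta)$. These classes therefore have margin above $1$ for large $N$. Letting $\delta\to0$ proves the claim. ∎

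## B A packing inequality in the non-negative orthant

### B.1 Technical lemmata

For a family of non-negative unit vectors $h_n$, we write $h_{jn}$ for the $j$-th entry of $h_n$ and call $h_{jn}^2$ its *mass*. We set
$$X_{mn}=\langle h_m,h_n\rangle,\qquad\Psi_{mn}=\sum_jh_{jm}^2h_{jn}^2,\qquad s_j=\sum_nh_{jn}^2,\qquad a_j=\max_nh_{jn}^2.$$
Positivity gives $X_{mn}^2\ge\Psi_{mn}$, and therefore
$$\|X-I\|^2\ge\sum_{m\ne n}\Psi_{mn}\ge\sum_js_j(s_j-a_j). \tag{3}$$

**Definition B.1.** A *system* consists of unit vectors $h_n\ge0$, vectors $f_n$ and numbers $\mu_n\ge0$ such that
$$X_{mn}\le\mu_n+\langle f_m,h_n\rangle\qquad(m\ne n). \tag{4}$$
The *cost* of class $n$ is $\mu_n+\frac12\|f_n\|^2$, and the cost $C$ of the system is the sum over its classes.

Any subset of the classes again forms a system. We write $F$ for the matrix with columns $f_n$, and $L:=F^\top H$.

**Lemma B.2.** *Let $(W,H)$ be feasible for $(\mathcal M)$ with value $N+E$, and let $1/N\le\eta=o(1)$. After deleting at most $(E+1)/\eta$ classes, the remaining features have norm $1+O(\sqrt\eta)$. Their normalizations form a system of cost at most $(1+O(\sqrt\eta))(E+1)$, in which each class has cost $O(\eta)$.*

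*Proof.* Centering the $w_n$ preserves the constraints and does not increase the value, so assume $\sum_nw_n=0$. Put $\mu_n^0=\langle w_n,h_n\rangle-1$ and $f_n^0=h_n-w_n$. The constraints read $\langle w_m,h_n\rangle\le\mu_n^0$ for $m\ne n$. Summing over $m$ gives $\mu_n^0\ge-1/N$. Moreover,
$$\tfrac12\big(\|w_n\|^2+\|h_n\|^2\big)=1+\mu_n^0+\tfrac12\|f_n^0\|^2.$$
Thus the non-negative numbers $(\mu_n^0)_++\frac12\|f_n^0\|^2$ sum to at most $E+1$. Delete the classes for which this number exceeds $\eta$.

For the others, the identity $\|h_n\|^2-\langle f_n^0,h_n\rangle=1+\mu_n^0$ gives $\|h_n\|=1+O(\sqrt\eta)$. Now divide $\langle h_m,h_n\rangle\le\mu_n^0+\langle f_m^0,h_n\rangle$ by $\|h_m\|\|h_n\|$. This gives (4) with $f_n=f_n^0/\|h_n\|$ and $\mu_n=(\mu_n^0)_+/\min_m\|h_m\|^2$, the minimum being over the remaining classes. ∎

**Lemma B.3.** *In a system of cost $C$, we have $\xi:=\|X-I\|\le1+10C$. For $\Theta\ge2$, the eigenvalues of $X$ above $\Theta$ sum to at most $4\xi^2/\Theta$.*

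*Proof.* Using (4) in both orders gives $0\le X_{mn}\le\sqrt{\mu_m\mu_n}+|L_{mn}|+|L_{nm}|$ for $m\ne n$. Also $\|L\|^2\le\|F\|^2\|X\|_{\rm op}\le2C(1+\xi)$. Hence
$$\xi\le C+2\sqrt{2C(1+\xi)}\le5C+\tfrac12(1+\xi).$$
The second claim follows from $x\le4(x-1)^2/\Theta$ for $x>\Theta$. ∎

### B.2 The inequality

Define the strictly increasing function
$$\Lambda(c):=\begin{cases}c-\frac12,&1\le c\le\frac32,\\ \sqrt{2(c-1)},&c\ge\frac32.\end{cases}$$

**Proposition B.4.** *Consider systems with $P\to\infty$ classes and cost $C=O(\sqrt P)$, in which every entry has mass at most $\zeta=o(1)$. Suppose that a set $J$ of $Q\le(1+o(1))P$ neurons carries all but $o(P)$ of the total mass. Then $P/Q$ is bounded. If $P/Q\to c$, then*
$$C\ge(\Lambda(c)-o(1))\sqrt P.$$
*If in addition $c\le3/2$ and $C/\sqrt P\to\Lambda(c)$, then the features are Steiner on $J$ after deleting $o(P)$ classes.*

*Proof of the inequality.* By Lemma B.3 and (3), $(P-o(P))^2/Q-\zeta P=O(P)$. So $P/Q$ is bounded.

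**Step 1. Splitting the cost.** Write $X=T+Y$, where $T$ is the spectral part of $X$ with eigenvalues above $P^{1/8}$. Then
$$T,Y\succeq0,\qquad TY=0,\qquad\|Y\|_{\rm op}\le P^{1/8},\qquad\operatorname{tr}T=O(P^{7/8}).$$
Define
$$r_n=(X\mathbf 1)_n+P^{7/16},\qquad b_n=\frac{\|Te_n\|^2}{r_n},\qquad u_n=\frac1{r_n}\sum_{m\ne n}Y_{mn}^2,\qquad v_n=\sum_{m\ne n}X_{mn}^2.$$
Since $X^2=T^2+Y^2$ and $Y_{nn}=1-T_{nn}\in[0,1]$,
$$v_n\le r_n(u_n+b_n)\le v_n+2T_{nn}. \tag{5}$$
By (4) and positivity, the quantity
$$\sigma_n:=\sum_{m\ne n}X_{mn}(\mu_n+L_{mn}-X_{mn})+\tfrac12\|Te_n-Le_n\|^2$$
is non-negative. We have $\langle Ye_n,Le_n\rangle=\langle FYe_n,h_n\rangle\le\|FYe_n\|$ and $|L_{nn}|\le\|f_n\|$. Expanding $\sigma_n$ therefore gives
$$v_n+\sigma_n\le\mu_nr_n+\tfrac12r_nb_n+\tfrac12\|Le_n\|^2+\|FYe_n\|+\|f_n\|. \tag{6}$$

The matrix $\operatorname{diag}(r)-X$ is diagonally dominant, hence positive semidefinite. It follows that $H\operatorname{diag}(r)^{-1}H^\top\preceq I$, and so $\sum_n\|Le_n\|^2/r_n\le\|F\|^2$. Since $\|F\|=O(P^{1/4})$, Cauchy–Schwarz gives
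$$\sum_n\big(2T_{nn}+\|FYe_n\|+\|f_n\|\big)=O(P^{7/8}).$$
Insert (5) into (6), divide by $r_n\ge P^{7/16}$, and sum. We obtain
$$\sum_n\Big(u_n+\frac{b_n}2+\frac{\sigma_n}{r_n}\Big)\le C+O(P^{7/16}). \tag{7}$$
By (7) and $\|X\|_{\rm op}=O(\sqrt P)$, we may assume that the finite limits
$$\bar u=\lim P^{-1/2}\sum_nu_n,\qquad\bar b=\lim P^{-1/2}\sum_nb_n,\qquad\bar r=\lim P^{-3/2}\sum_nr_n$$
exist. It remains to show that $\bar u+\bar b/2\ge\Lambda(c)$.

**Step 2. Counting neurons.** Let $\omega_n=\sum_{j\in J}h_{jn}^2$ and $l_n=\sum_{j\in J}h_{jn}^2/s_j$, omitting neurons with $s_j=0$. Then $\sum_n\omega_n=P-o(P)$ and $\sum_nl_n\le Q$. By Cauchy–Schwarz and $\Psi_{mn}\le X_{mn}^2$,
$$\omega_n^3\le\omega_n^2\le l_n\sum_jh_{jn}^2s_j\le l_n(\zeta+v_n)\le l_n\zeta+l_nr_n(u_n+b_n).$$
Take cube roots, sum over $n$, and apply Hölder's inequality:
$$P-o(P)\le(\zeta QP^2)^{1/3}+\Big(Q\sum_nr_n\sum_n(u_n+b_n)\Big)^{1/3}.$$
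In the limit,
$$\bar r(\bar u+\bar b)\ge c. \tag{8}$$
In particular $\bar r>0$.

**Step 3. The row sums.** Put $a_P=\sum_nr_n^2/\sum_nr_n$. We have
$$\|r-T\mathbf 1\|\le\|Y\mathbf 1\|+P^{15/16}=o(P), \tag{9}$$
whereas $\|r\|\ge(\bar r-o(1))P$. Also $\|T\mathbf 1\|\le\sum_n\sqrt{r_nb_n}\le(\sum_nr_n\sum_nb_n)^{1/2}$. Hence $a_P\le(1+o(1))\sum_nb_n$. By Cauchy–Schwarz, $a_P\ge\frac1P\sum_nr_n$. So we may assume that $a_P/\sqrt P\to a$, where
$$\bar r\le a\le\bar b. \tag{10}$$

**Step 4. Counting dimensions.** The matrix $H$ is within squared distance $o(P)$ of a matrix of rank at most $Q$. By the Eckart–Young theorem, the eigenvalues of $X$ after the $Q$ largest sum to $o(P)$.

Among the eigenvectors for the $Q$ largest eigenvalues, keep those with eigenvalue at most $P^{1/8}$, and let $\Pi$ project onto their span. The numbers $(\Pi Y)_{nn}$ lie in $[0,1]$ and sum to $P-o(P)$. Furthermore,
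$$(\Pi Y)_{nn}^2\le\|\Pi e_n\|^2\|Ye_n\|^2\le\Pi_{nn}(1+r_nu_n).$$
Since $\operatorname{tr}\Pi\le Q$, we get $\sum_n(1+r_nu_n)^{-1}\le Q+o(P)$. Equivalently,
$$\frac1P\sum_n\frac{r_nu_n}{1+r_nu_n}\ge1-\frac1c-o(1). \tag{11}$$

Let $t=c-1$. For $y\ge0$ and $z>0$ we claim that
$$\Phi(y,z):=y+\Big(t+\frac{z-1}2\Big)^2-\frac{c^2yz}{1+yz}\ge0.$$
Indeed, the maximum of $c^2yz/(1+yz)-y$ over $y\ge0$ is $(t+1-z^{-1/2})_+^2$, and $1-z^{-1/2}\le(z-1)/2$ by concavity.

Apply this to $y_n=a_Pu_n$ and $z_n=r_n/a_P$. The mean of the $y_n$ tends to $a\bar u$. The means of $z_n$ and $z_n^2$ are equal and tend to $\bar r/a$. With (11), we obtain
$$0\le\limsup\frac1P\sum_n\Phi(y_n,z_n)\le a\bar u-t+\big(\tfrac14-t\big)\big(1-\bar r/a\big). \tag{12}$$

**Step 5. Combining the two counts.** By (8) and (10), $\bar b(\bar u+\bar b)\ge c\ge1$, and
$$0\le1-\frac{\bar r}a\le1-\frac c{\bar b(\bar u+\bar b)}\le\bar b(\bar u+\bar b)-c.$$
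With $\theta=(\frac14-t)_+$, inequality (12) therefore implies
$$(1+\theta)(\bar b\bar u-t)\ge-\theta(\bar b^2-1). \tag{13}$$
There are three cases.

(a) If $c>3/2$, then $\theta=0$ and $\bar u+\bar b/2\ge\sqrt{2\bar b\bar u}\ge\sqrt{2t}$.

(b) If $c\le3/2$ and $\bar b\le1$, then $\bar u+\bar b/2\ge c/\bar b-\bar b/2\ge c-\frac12$. The last inequality is strict unless $\bar b=1$.

(c) If $c\le3/2$ and $\bar b>1$, then (13) gives $\bar b\bar u\ge t-\theta(\bar b^2-1)$. Hence
$$\bar u+\frac{\bar b}2-\Big(c-\frac12\Big)\ge(\bar b-1)\Big(\frac12-\theta-\frac{t+\theta}{\bar b}\Big)>0,$$
because $0<t+\theta\le\frac12-\theta$. ∎

### B.3 The case of equality

Assume now that $c\le3/2$ and $C/\sqrt P\to c-\frac12$. Step 5 forces $\bar b=1$ and $\bar u=c-1$. Then (8) and (10) give $\bar r=a=1$. Put $k=\sqrt P/c$, so that $k=(1+o(1))Q/\sqrt P$.

**Step 6. The overlaps.** In this step, limits are in probability for a uniformly random class $n$.

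The first two moments of $r_n/\sqrt P$ tend to $1$, so $r_n/\sqrt P\to1$. By (9), also $(T\mathbf 1)_n/\sqrt P\to1$. By (7), $\sigma_n\to0$.

The inequality $\|Te_n\|^2\ge(T\mathbf 1)_n^2/P$ gives $\sqrt P\,b_n\ge1-o(1)$ in probability. These variables are non-negative and their mean tends to $1$, so $\sqrt P\,b_n\to1$. It follows that $\|Te_n-P^{-1/2}\mathbf 1\|\to0$. Since $\sigma_n\to0$, also
$$\|Le_n-P^{-1/2}\mathbf 1\|\to0.$$

By (12), $\Phi(y_n,z_n)\to0$. We have $z_n\to1$, $\Phi(y,z)\ge y-c^2$, and $\Phi(y,1)=(y-t)^2/(1+y)$. Hence $y_n\to t$, and (5) gives $v_n\to c$. Using $\sigma_n\to0$ again,
$$(\mu_n+P^{-1/2})\sum_{m\ne n}X_{mn}=v_n+o(1)\to c.$$
Thus $\|\mu_n\mathbf 1+Le_n-k^{-1}\mathbf 1\|\to0$, and (4) gives $\sum_{m\ne n}(X_{mn}-1/k)_+^2\to0$.

Delete $o(P)$ classes so that these limits hold uniformly. From now on, all sums run over the remaining classes. We have
$$\sum_{m\ne n}X_{mn}^2\le cP+o(P),\qquad\sum_{m\ne n}(X_{mn}-1/k)_+^2=o(P). \tag{14}$$
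On the other hand, (3) gives $\sum_{m\ne n}\Psi_{mn}\ge(P-o(P))^2/Q-\zeta P=cP-o(P)$. Therefore
$$\sum_{m\ne n}(X_{mn}^2-\Psi_{mn})=o(P). \tag{15}$$

**Step 7. The entries.** Put $g_{jn}=\sqrt k\,h_{jn}$ for $j\in J$. Fix $\epsilon>0$, and let $s_j^+$ be the total mass of the entries of neuron $j$ with $g_{jn}>1+\epsilon$. Two such entries in one neuron force $X_{mn}>(1+\epsilon)/k$. By (14),
$$\sum_{j\in J}(s_j^+)^2\le\zeta P+(1+1/\epsilon)^2\sum_{m\ne n}(X_{mn}-1/k)_+^2=o(P).$$
So $\sum_{j\in J}s_j^+=o(P)$. Moreover,
$$\frac1k\sum_{j,n}g_{jn}^2=P-o(P),\qquad\frac1k\sum_{j,n}g_{jn}\le\Big(\frac Qk\,\mathbf 1^\top X\mathbf 1\Big)^{1/2}\le P+o(P),$$
where the last bound uses $\bar r=1$. Hence $\frac1k\sum g_{jn}(g_{jn}-1)_+\le\epsilon P+o(P)$. As $\epsilon$ is arbitrary,
$$\frac1k\sum_{j,n}g_{jn}|1-g_{jn}|=\frac1k\sum_{j,n}\big[g_{jn}-g_{jn}^2+2g_{jn}(g_{jn}-1)_+\big]=o(P).$$

Let $S_n=\{j\in J:g_{jn}>\frac12\}$. The squared distance from $g\ge0$ to $\{0,1\}$ is at most $g|1-g|$. Therefore $\sum_n\|h_n-k^{-1/2}\mathbf 1_{S_n}\|^2=o(P)$. After deleting another $o(P)$ classes, each summand is $o(1)$, and so $|S_n|=(1+o(1))k$.

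**Step 8. The pairs.** For distinct $i,j\in J$, let $p_{ij}$ be the number of sets $S_n$ that contain both. Then
$$\sum_{i\ne j}p_{ij}=(1+o(1))Pk^2=(1+o(1))Q^2.$$
By (15),
$$\sum_{i\ne j}p_{ij}(p_{ij}-1)=\sum_{m\ne n}|S_m\cap S_n|\big(|S_m\cap S_n|-1\big)\le16k^2\sum_{m\ne n}(X_{mn}^2-\Psi_{mn})=o(Q^2).$$
For integers $p\ge0$, the indicator of $p=1$ is at least $p-p(p-1)$. So all but $o(Q^2)$ pairs are covered exactly once. This completes the proof of Proposition B.4. ∎

## C Theoretical support for Theorems 3.2 and 3.4

The upper bounds were proved in Appendix A. For the rest, we may assume that $N/M\to c_1\in[1,\infty]$. We first treat $c_1<\infty$. It then suffices to consider feasible pairs of value $N+E$ with $E=O(\sqrt d)$.

### C.1 Removing the large entries

Apply Lemma B.2 with $\eta=d^{-1/4}$. This deletes $o(d)$ classes and leaves a system of cost at most $E+o(\sqrt d)$. By (4) and Lemma B.3,
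$$\max_{m\ne n}X_{mn}=O(d^{-1/8}),\qquad\|\mu\|=O(d^{1/8}),\qquad\|F\|=O(d^{1/4}),\qquad\|X\|_{\rm op}=O(\sqrt d).$$

Call an entry *large* if its mass is at least $\zeta:=d^{-1/10}$. No neuron has two large entries, since they would give $X_{mn}\ge\zeta$. Let $O$ be the set of neurons with a large entry, and $B$ the set of classes with a large entry. Then $|B|\le|O|$. Let $J$ and $A$ be the other neurons and the other classes, with $Q=|J|$ and $P=|A|$. Then
$$P-Q=d-o(d)+|O|-|B|. \tag{16}$$
In particular, $P\ge Q$ and $P\ge d/2$ for large $d$.

**Lemma C.1.** *The total mass $\Omega$ of the classes in $A$ on the neurons in $O$ is $o(P)$. Moreover, $P=O(d)$.*

*Proof.* Subscripts $A$ and $B$ denote restriction to these classes. Let $G$ be obtained from $H_B$ by keeping only the large entries. Its columns have disjoint supports, so $\|G\|_{\rm op}\le1$. The matrix $R=G^\top H_A$ satisfies
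$$0\le R_{mn}\le X_{mn},\qquad\zeta\Omega\le\|R\|^2\le P,\qquad\|R\|_{\rm op}=O(d^{1/4}).$$
By (4),
$$\|R\|^2\le\sum_{m\in B,\,n\in A}R_{mn}\big(\mu_m+\langle f_n,h_m\rangle\big)\le\|\mu\|\,\|R\|_{\rm op}\sqrt P+\|F\|\,\|H_BR\|.$$
Split the spectrum of $H_B^\top H_B$ at $d^{1/4}$. Lemma B.3 gives
$$\|H_BR\|^2\le d^{1/4}\|R\|^2+O(d^{3/4})\|R\|_{\rm op}^2=O(d^{1/4}P).$$
Thus $\zeta\Omega=O(d^{3/8}\sqrt P)=O(d^{-1/8}P)$, and $\Omega=o(P)$.

Now (3) for the family $A$ gives $O(d)\ge(P-\Omega)^2/Q-\zeta P\ge(1-o(1))P$. ∎

### C.2 Finalizing the proof of Theorem 3.2

By Lemma C.1, Proposition B.4 applies to $A$. Assume $P/Q\to c$. From (16), $P=O(d)$ and $Q\le M$, we get $c>1$ and $c\ge c_1$. The cost $C_A$ of $A$ satisfies
$$C_A\ge(\chi(c)-o(1))\sqrt{P-Q},\qquad\chi(c):=\Lambda(c)\sqrt{\frac c{c-1}}. \tag{17}$$

On $(1,\frac32)$, the derivative of $\chi$ has the sign of $4c^2-6c+1$. On $[\frac32,\infty)$, we have $\chi(c)=\sqrt{2c}$. So $\chi$ decreases strictly up to $c_*=(3+\sqrt5)/4=\varphi^2/2$ and increases strictly afterwards.

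With $c_0=\max\{c_*,c_1\}$, equations (16) and (17) give
$$E\ge(\chi(c_0)-o(1))\sqrt d=(1-o(1))E_0.$$
Here we used $\chi(c_*)=\frac12\varphi^{5/2}$ and $1/c_*=3-\sqrt5$.

It remains to treat $c_1=\infty$. Fix an integer $c\ge2$. In an optimizer, keep the $cM$ classes with the smallest $\|w_n\|^2+\|h_n\|^2$. They form a feasible pair, so the case already proved gives
$$\frac{E(N,M)}N\ge\frac{E(cM,M)}{cM}\ge(1-o(1))\sqrt{\frac{2(1-1/c)}M}.$$
Letting $c\to\infty$ completes the proof. ∎

### C.3 Proof of Theorem 3.4

By hypothesis, the costs of $A$ and $B$ satisfy $C_A+C_B\le(\chi(c_0)+o(1))\sqrt d$. Comparing with (16) and (17) forces
$$c=c_0,\qquad P-Q=d+o(d),\qquad|O|-|B|=o(d),\qquad C_B=o(\sqrt d),$$
as well as asymptotic equality in (17). Since $1/(c_*-1)=2\varphi$, we have $Q=Q_0+o(d)$. Proposition B.4 shows that $A$ is Steiner on $J$ after deleting $o(d)$ classes.

Now compute $s_j$ and $a_j$ for the family $B$, and put $\Delta_j=s_j(s_j-a_j)$. By (3) and Lemma B.3, $\sum_j\Delta_j=o(d)$.

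For $j\in J$ we have $s_j\le\zeta+\sqrt{\Delta_j}$. Since $Q=O(d)$, it follows that $\sum_{j\in J}s_j=o(d)$. Consequently,
$$\sum_{j\in O}(1-s_j)=|O|-|B|+o(d)=o(d).$$
Because $a_j\le1$, we have $(s_j-1)_+\le\Delta_j$. We also have $s_j-a_j\le\Delta_j+(1-s_j)_+$. Together these give $1-a_j\le2(1-s_j)+2\Delta_j$, and so $\sum_{j\in O}(1-a_j)=o(d)$.

Thus all but $o(d)$ neurons of $O$ contain an entry $1-o(1)$. These entries belong to distinct classes, which are one-hot and make up all but $o(d)$ of $B$. ∎

## D Theoretical support for Theorem 4.1

### D.1 Preparation for the proof

Put $\varepsilon_0=\min\{\varepsilon_1,\varepsilon_2\}$. Appendix A shows that $1-\gamma\le(1+o(1))\varepsilon_0$. Take an optimizer and set $\varepsilon=\max\{1-\gamma,\varepsilon_0/2\}$. Then all margins are at least $1-\varepsilon$, and $N^{-2/3}\lesssim\varepsilon\lesssim N^{-1/2}$. For the lower bound it suffices to show that $\varepsilon\ge(1-o(1))\varepsilon_0$.

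Let $f_n=h_n-w_n$, so that $\langle w_n,h_n\rangle=1-\frac12\|f_n\|^2$. For $m\ne n$, the margin constraints give
$$\langle w_m,h_n\rangle\le\varepsilon-\tfrac12\|f_n\|^2,\qquad X_{mn}\le\varepsilon+\langle f_n,h_m\rangle. \tag{18}$$
For a probability vector $\pi$ on the classes, write $w_\pi=\sum_n\pi_nw_n$ and $h_\pi=\sum_n\pi_nh_n$. Summing the margin constraints with weights $\pi_m\pi_n$ gives
$$(1-\varepsilon)(1-\|\pi\|^2)\le\sum_n\pi_n\langle w_n-w_\pi,h_n-h_\pi\rangle\le1-\tfrac12\|w_\pi\|^2-\tfrac12\|h_\pi\|^2.$$
Hence
$$\|w_\pi\|^2+\|h_\pi\|^2\le2\varepsilon+2\|\pi\|^2. \tag{19}$$

Let $D$ be a set of $s$ classes, where $1\le s\le N^{1/4}$. Note that $s\varepsilon\to0$. All estimates below are uniform in $D$. Define
$$z=\sum_{n\in D}h_n,\qquad\bar f^{\,2}=\frac1s\sum_{n\in D}\|f_n\|^2,\qquad\tau=\min\{\|w_\pi\|:\ \pi\text{ is supported outside }D\}.$$
Applying (19) to uniform distributions gives $\|z\|^2=O(s)$ and $\tau=O(\sqrt\varepsilon)$. Averaging the first inequality in (18) gives
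$$\bar f^{\,2}\le2\varepsilon+2\tau\|z\|/s=O\big(\sqrt{\varepsilon/s}\big). \tag{20}$$
The case $s=1$ shows that all $\|f_n\|$, and hence all $X_{mn}$ with $m\ne n$, are $O(N^{-1/8})$. Summing the second inequality in (18) over $D$ yields
$$\|z\|^2-s=\sum_{m\ne n\in D}X_{mn}\le s^2\varepsilon+s\bar f\,(\|z\|+1)=o(s). \tag{21}$$

Call an entry *large* if its mass is at least $\zeta:=1/\log N$. Define $O,B,J,A,P,Q$ as in Section C.1, now without deleting any classes. Each $j\in O$ has exactly one large entry, of mass $a_j$. We call its class the *owner* of $j$. As before, $P-Q\ge d$.

### D.2 Mass on neurons owned by other classes

**Lemma D.1.** *Let $D$ be a set of $s\le N^{1/4}$ classes, and let $V\subset O$ consist of neurons whose owners lie outside $D$. Then*
$$\frac1s\sum_{n\in D}\sum_{j\in V}a_jh_{jn}^2\le N^{-1/10}+(1+o(1))\Big(\frac{\varepsilon|V|^{2/3}}{\kappa s}\Big)^{3/8}.$$

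*Proof.* Fix $n\in D$. For each class $m$, let $x_m$ be the sum of $h_{jm}h_{jn}$ over the neurons $j\in V$ owned by $m$. Put $\rho_n=\|x\|$ and $p_n=\sum_mx_m$. Then
$$0\le x_m\le X_{mn},\qquad\sum_{j\in V}a_jh_{jn}^2\le\min\{1,\rho_n^2\}\le\rho_n,\qquad p_n\le\sum_{j\in V}h_{jn}.$$
By (21), the mean of $p_n$ over $D$ is at most $\sqrt{|V|}\,\|z\|/s=(1+o(1))\sqrt{|V|/s}$.

Suppose that $\rho_n\ge N^{-1/10}$. The probability vector $\pi=x/p_n$ is supported outside $D$. With $\beta=\sqrt{(2\varepsilon-\tau^2)_+}$, inequalities (18) and (19) give
$$\frac{\rho_n^2}{p_n}\le\sum_m\pi_mX_{mn}\le\varepsilon+\|f_n\|\,\|h_\pi\|\le\varepsilon+\|f_n\|\Big(\beta+\frac{\sqrt2\,\rho_n}{p_n}\Big).$$
Since $\|f_n\|=o(\rho_n)$, the last term can be absorbed on the left. So for every $n\in D$,
$$\rho_n\le N^{-1/10}+(1+o(1))\sqrt{p_n\big(\varepsilon+\beta\|f_n\|\big)}. \tag{22}$$

The maximum of $2\tau(2\varepsilon-\tau^2)$ over $\tau\ge0$ is $(\varepsilon/\kappa)^{3/2}$. Hence (20) and (21) give
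$$\beta^2\bar f^{\,2}\le4\varepsilon^2+(1+o(1))(\varepsilon/\kappa)^{3/2}s^{-1/2}.$$
As $s\varepsilon\to0$, this implies $\varepsilon+\beta\bar f\le(1+o(1))(\varepsilon/\kappa)^{3/4}s^{-1/4}$. Averaging (22) over $D$ and applying Cauchy–Schwarz proves the lemma. ∎

The *foreign mass* of a class is its total mass on neurons owned by other classes.

**Lemma D.2.** *In every set of at least $N^{1/4}$ classes, the mean foreign mass is $O(N^{-1/32}\log N)$.*

*Proof.* By averaging over subsets, it suffices to consider a set $D$ of size $s=\lfloor N^{1/4}\rfloor$. For the neurons owned outside $D$, use Lemma D.1 with $a_j\ge\zeta$ and $\varepsilon N^{2/3}/s=O(N^{-1/12})$. The mean mass on neurons owned by other members of $D$ is at most
$$\frac1{\zeta s}\sum_{m\ne n\in D}X_{mn}^2=O(N^{-1/8}\log N),$$
by (21). ∎

### D.3 Finalizing the proof

We may assume that $N/M\to c_1\in[1,\frac32]$ and that one of the following cases holds throughout.

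**(a) Case $P\ge N^{1/4}$.** By Lemma D.2, the classes in $A$ have total mass $o(P)$ outside $J$. Restrict to $A$ and multiply all vectors by $(1-\varepsilon)^{-1/2}$. This gives a feasible pair for $(\mathcal M)$ with $P$ classes and excess $P\varepsilon/(1-\varepsilon)=O(\sqrt P)$.

Apply Lemma B.2 with $\eta=P^{-1/4}$, and then Proposition B.4. Since $P-Q\ge d$ and $Q\le M$, the limit $c$ of $P/Q$ is at least $c_1$. Therefore
$$\varepsilon\ge\frac{\Lambda(c)-o(1)}{\sqrt P}\ge(1-o(1))\varepsilon_2.$$
We also have $\varepsilon\le(1+o(1))\varepsilon_2$, so both inequalities are asymptotic equalities. Hence $c=c_1$, $P=N-o(N)$ and $Q=M-o(M)$. By the equality case of Proposition B.4, the features are Steiner on $J$ after deleting $o(N)$ classes.

**(b) Case $P<N^{1/4}$.** Then also $Q<N^{1/4}$. By (19), the total mass of all classes on $J$ is at most
$$\sum_{j\in J}\sum_nh_{jn}\le\sqrt Q\,\Big\|\sum_nh_n\Big\|=O(N^{7/8}).$$
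Together with Lemma D.2, this gives $\sum_{j\in O}a_j\ge N-O(N^{31/32}\log N)$. Since $|O|\le N$ and $a_j\le1$, the set $O'=\{j\in O:a_j<1-\zeta\}$ has size $O(N^{31/32}\log^2N)$, and $|O\setminus O'|=N-o(N)$. The owners of the neurons in $O\setminus O'$ are distinct and one-hot.

We next locate the mass of the classes in $A$. By (3) and (21) for the family $A$, we have $\sum_js_j^2=o(P)$. As $Q\le P$, their total mass on $J$ is $o(P)$.

Since $\varepsilon=O(dN^{-2/3})$ and $d\le P$, Lemma D.1 with $D=A$ and $V=O'$ bounds their mean mass on $O'$ by
$$\zeta^{-1}\,O\big(N^{-1/10}+(|O'|/N)^{1/4}\big)=o(1).$$
Their mean mass on $O\setminus O'$ is therefore $1-o(1)$. A last application of Lemma D.1, with $D=A$ and $V=O\setminus O'$, gives
$$1-o(1)\le\Big(\frac{\varepsilon N^{2/3}}{\kappa P}\Big)^{3/8}.$$
Since $P\ge d$, it follows that $\varepsilon\ge(1-o(1))\varepsilon_1$.

In both cases $\varepsilon\ge(1-o(1))\varepsilon_0$, which proves the formula for $\gamma$. If $d\le(1-\delta)d_c$, then $\limsup\varepsilon_1/\varepsilon_2<1$, so case (a) is impossible. If $d\ge(1+\delta)d_c$, then $\liminf\varepsilon_1/\varepsilon_2>1$, so case (b) is impossible. This proves both statements about the optimizers. ∎
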